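# The Last Iterate of Nonconvex SGD Has a Rate, and Its Exponent Is 1/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta et al. (2023) showed that, for a smooth nonconvex objective, the final $\eta T$ iterates of stochastic gradient descent (SGD) contain $\epsilon$-stationary points, with density tending to one. Their results do not identify those iterates. We show that if the covariance of the stochastic gradient is uniformly nondegenerate, then *every* iterate in the tail is $\epsilon$-stationary for large $T$, *including the last*. With the usual stepsizes of order $T^{-1/2}$, we prove $\mathbb E\|\nabla F(x_T)\|^2=O(T^{-1/4+\nu})$ for every $\nu>0$. The algorithm is unmodified, the noise may be discrete, and $F$ needs no convexity, Polyak–Łojasiewicz (PL) or dissipativity property. A sum of two functions of one variable shows that the exponent $1/4$ is exact. More generally, for stepsizes $t^{-\alpha}$ with $\alpha\in(1/2,1)$, the exact exponent is $\max\{0,1-3\alpha/2\}$.

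## 1 Introduction

Our starting point is the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big[F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

with smooth and possibly nonconvex $f_i$. From a given $x_0$, SGD iterates

$$x_{t+1}=x_t-\gamma_t\,g(x_t,\zeta_t),\qquad \mathbb E\,g(x,\zeta)=\nabla F(x),\tag{2}$$

where the samples $\zeta_t$ are i.i.d. in a standard Borel space. In the basic case, $\zeta$ is uniform on $[n]$ and $g(x,\zeta)=\nabla f_\zeta(x)$. Write $r_t:=\mathbb E\|\nabla F(x_t)\|^2$, and call $x_t$ $\epsilon$-stationary if $r_t\le\epsilon$.

Classical theory gives $\min_{t\le T}r_t=O(T^{-1/2})$. Dutta et al. (2023) restricted this minimum to $t\in[(1-\eta)T,T]$ and showed that most indices in that range are $\epsilon$-stationary. A practitioner, however, returns $x_T$, which could be one of the exceptions. Without noise this really happens: for each $T$, gradient descent can be timed to be halfway down a cliff at step $T$ (Drori & Shamir, 2020). Noise ought to spoil such timing. *Is the sampling noise of SGD enough to give a rate for the last iterate? If so, which rate?*

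Our contributions are as follows.

- **A last-iterate rate.** For (1), we add one hypothesis to the setting of Dutta et al., a lower bound on the noise covariance. We prove $r_T=O(T^{\nu-1}\gamma_T^{-3/2})$ for constant and decreasing stepsizes (Theorem 1). This replaces the minimum over the tail by the maximum, and makes the density exactly one (Corollary 1). To our knowledge, it is the first finite-time last-iterate rate for SGD on general smooth nonconvex objectives.
- **A matching lower bound.** The exponent cannot be improved for these stepsizes, even when $d=1$ and $n=2$ (Theorem 2). In particular, polynomial last-iterate rates end at the decay $t^{-2/3}$.
- **The role of the extra hypothesis.** It cannot be deleted, and an arbitrarily small fixed perturbation of the gradient enforces it on any problem (Remark 2).

## 2 Brief literature review

**Nonconvex convergence of SGD.** Ghadimi & Lan (2013) bounded the gradient at a randomly selected iterate, and Khaled & Richtárik (2020) extended this to expected smoothness. The tail results of Dutta et al. (2023) are the closest to ours. For the last iterate, convergence *without a rate* is known for square-summable stepsizes (Bertsekas & Tsitsiklis, 2000; Patel & Zhang, 2021). Li & Orabona (2019) noted the absence of an explicit rate, and the last-iterate statement of Wu (2026) is still qualitative.

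**Last-iterate rates under structure.** Existing guarantees use convexity (Shamir & Zhang, 2013; Ou et al., 2026), PL-type inequalities (Gower et al., 2021), or dissipativity (Yu et al., 2021).

**Impossibility.** Drori & Shamir (2020, Theorem 1) ruled out dimension-free bounds at a fixed iterate, and named dimension-dependent analysis as a possible way out. We take that route. Our lower bound develops their plateau-and-cliff example.

**Diffusion methods.** Modelling SGD by a diffusion is standard (Li et al., 2017; Fontaine et al., 2021). Uniform-in-time error bounds typically need strong convexity (Li & Wang, 2022). We avoid it by combining Zaitsev's (1998) multivariate Komlós–Major–Tusnády coupling with coupling by change of measure (Arnaudon et al., 2006). Our estimate for the diffusion is inspired by thermodynamic uncertainty relations (Koyuk & Seifert, 2020) and uses the calculus of Bakry & Émery (1985).

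## 3 Assumptions

**Assumption 1 (Global minimum).** $F$ attains its minimum $F_\star$. We put $\delta_0:=F(x_0)-F_\star$.

**Assumption 2 (Smoothness).** For every $\zeta$, the map $g(\cdot,\zeta)$ is $L$-Lipschitz. For (1), this is $L$-smoothness of each $f_i$ in the usual two-sided sense.

**Assumption 3 (Expected smoothness).** For all $x$,
$$\mathbb E\|g(x,\zeta)\|^2\le 2A(F(x)-F_\star)+B\|\nabla F(x)\|^2+C.$$

**Assumption 4 (Growth).** For all $x$ and $\zeta$, $\|g(x,\zeta)\|^2\le M(1+F(x)-F_\star)$.

*Remark 1.* For (1) with uniform sampling, Assumption 4 follows from Assumptions 1–3. Indeed, $\|\nabla F\|^2\le2L(F-F_\star)$ and $\|g\|^2\le n\,\mathbb E\|g\|^2$, so $M=n\max\{2A+2BL,C\}$ works.

The new hypothesis concerns the noise $\xi(x,\zeta):=g(x,\zeta)-\nabla F(x)$.

**Assumption 5 (Nondegenerate noise).** There is $\lambda>0$ such that $\Sigma(x):=\mathbb E[\xi(x,\zeta)\xi(x,\zeta)^\top]\succeq\lambda I$ for all $x$.

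We call the stepsizes **$\kappa$-admissible up to $T$** if they are the values at integers of a positive $C^1$ function on $[0,T]$ with

$$\gamma_t\le\frac{\kappa}{\sqrt{t+1}},\qquad-\frac{\gamma_t}{t+1}\le\dot\gamma_t\le0,\qquad A\sum_{t=0}^{T-1}\gamma_t^2\le\kappa .$$

Such stepsizes are also admissible up to every earlier time.

## 4 Analysis

In the upper bounds, $K$ denotes a constant that may change from line to line. It depends only on $\nu,\kappa,d,L,A,B,C,M,\lambda$ and an upper bound on $\delta_0$.

**Myth: a last-iterate rate requires structure in $F$.** Nondegenerate noise is enough.

> **Theorem 1.** Let Assumptions 1–5 hold and fix $\nu\in(0,1/4)$. For every $T\ge1$ and all stepsizes that are $\kappa$-admissible up to $T$,
> $$\mathbb E\|\nabla F(x_T)\|^2\le\frac{K\,T^{\nu}}{T\,\gamma_T^{3/2}}.$$

The proof, in §§A.1–A.4, has two main steps. For a diffusion model of SGD, we write the rate of decrease of $\mathbb EF$ at the single time $T$ as an average over a long interval. We then bound that average using the second moment of the final loss.

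Next we transfer the bound to SGD. Nonconvex drift can separate nearby trajectories exponentially fast, so we keep steering the diffusion toward the iterates. The steering is small enough to change probabilities by only a constant factor, outside a negligible event.

**Constant step-size.** Apply Theorem 1 at each time $t\le T$ to obtain the following.

> **Corollary 1.** Let Assumptions 1–5 hold and let $\gamma_t\equiv a/\sqrt{T+1}$ with $a>0$ fixed. Then $r_t\le KT^{3/4+\nu}/t$ for $1\le t\le T$. Hence, for $\eta\in(0,1)$,
> $$\max_{(1-\eta)T\le t\le T}r_t\le\frac{K}{1-\eta}\,T^{-1/4+\nu}.$$
> Once $T\ge\big(K/((1-\eta)\epsilon)\big)^{4/(1-4\nu)}$, every iterate in the tail is $\epsilon$-stationary.

The choice $a=\sqrt{\ln3/(LA)}$ is the stepsize in Theorem 3 of Dutta et al. (2023).

**Decreasing step-size.** Here one run has a guarantee at all times.

> **Corollary 2.** Let Assumptions 1–5 hold and let $\gamma_t=a(t+1)^{-\alpha}$. Suppose that $\alpha\in(1/2,2/3)$, or that $\alpha=1/2$ and $A=0$. Then $r_T\le KT^{-(1-3\alpha/2)+\nu}$ for all $T\ge1$.

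For $\alpha=1/2$ and $A>0$, Dutta et al. require $a^2<1/(LA\ln(T+1))$. Taking $a^2$ to be a fixed fraction of this bound is admissible, and again gives $r_T\le KT^{-1/4+\nu}$.

*Remark 2.* Assumption 5 cannot be deleted. The noiseless example of Drori & Shamir (2020, Theorem 1) has $d=1$, $L=2$, $\delta_0\le1$ and $r_T\ge1/4$. On the other hand, take any problem (1) satisfying only Assumptions 1–3, and add to $g$ an independent uniform vector in $\{-s,s\}^d$, for any fixed $s>0$. Then Assumptions 1–5 hold with $\lambda=s^2$, and all the bounds above apply.

**Legend: the last iterate is as good as the best one.** In the worst case it is polynomially slower.

> **Theorem 2.** Fix $a>0$ and $\alpha\in[1/2,1)$, and put $\beta:=\max\{0,1-3\alpha/2\}$. Let $\gamma_t=a(t+1)^{-\alpha}$, or let $\gamma_t\equiv a(T+1)^{-\alpha}$. There is $c=c(a,\alpha)>0$ such that, for every large $T$, some problem (1) with $d=1$ and $n=2$ has
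> $$\mathbb E|F'(x_T)|^2\ge\frac{c\,T^{-\beta}}{\ln^5T}.$$
> This problem satisfies Assumptions 1–5 with $L=B=C=\lambda=1$, $A=0$, $M=4$ and $\delta_0\le3$.

The proof is in §A.5. For $\alpha\in[2/3,1)$, the best iterate converges at rate $T^{-(1-\alpha)}$, whereas the last iterate has no uniform polynomial rate.

*Remark 3.* Theorem 2 of Dutta et al. is stated for every window $[k,T]$. Read at $k=T$, it would give $r_T=O(T^{-1/2})$. Our example satisfies Assumption 3 for every $A\ge0$, so that endpoint case is false. Their Theorem 3, on windows of length $\eta T$, is unaffected.

> **Open questions.** (i) Can the factor $T^\nu$ be removed? (ii) What is the optimal dependence on $d$ and $\lambda$, which we have not tracked? (iii) Can deterministic stepsizes outside our class beat the exponent $1/4$?

## 5 Conclusion

With nondegenerate noise, the entire tail of nonconvex SGD becomes approximately stationary, so returning the last iterate is justified. At the standard stepsize, doing so changes the worst-case exponent from $1/2$ to exactly $1/4$.

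## A Proofs

We normalize $F_\star=0$, so $\|\nabla F\|^2\le2LF$. Matrix norms are Frobenius norms, and $U:V=\operatorname{tr}(U^\top V)$. Besides standard martingale inequalities and stochastic calculus, we use two published results.

**Fact 1** (Zaitsev, 1998; see Zaitsev, 2002, Corollary 1 and §3). Let $\theta_1,\dots,\theta_k$ be i.i.d. in $\mathbb R^d$, with mean zero, covariance $I$ and $\|\theta_i\|\le R$, where $R\ge1$. They can be coupled with i.i.d. standard Gaussian vectors $w_i$ so that, for all $u\ge0$,
$$\mathbb P\Big(\max_{m\le k}\Big\|\sum_{i\le m}(\theta_i-w_i)\Big\|>c_dR\,(\ln(k+1)+u)\Big)\le e^{-u}.$$
Here $c_d$ depends only on $d$.

**Fact 2** (Araki & Yamagami, 1981). Hilbert–Schmidt operators satisfy $\|(U^*U)^{1/2}-(V^*V)^{1/2}\|_{HS}\le\sqrt2\,\|U-V\|_{HS}$.

### A.1 Localization

**Lemma 1.** Let $\Lambda:=1+\sum_{t<T}\gamma_t^2\le K\ln(T+1)$. For each integer $p\ge2$ and each $H>0$, with $K$ depending also on $p$,
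$$\mathbb EF(x_T)^p\le K\Lambda^p,\qquad\mathbb P\Big(\max_{t\le T}F(x_t)>H\Big)\le K(\Lambda/H)^p.$$

*Proof.* Put $V_t=F(x_t)+\Lambda$, $g_t=g(x_t,\zeta_t)$ and
$$D_t=-\gamma_t\langle\nabla F(x_t),g_t\rangle+\tfrac L2\gamma_t^2\|g_t\|^2.$$
Smoothness gives $V_{t+1}\le V_t+D_t$. Assumption 4 gives $|D_t|\le K\gamma_t\sqrt{V_t}\|g_t\|\le KV_t$. Hence
$$V_{t+1}^p\le V_t^p+pV_t^{p-1}D_t+KV_t^{p-2}D_t^2.$$
Taking conditional expectations and using Assumption 3,
$$\mathbb E_tV_{t+1}^p\le V_t^p+V_t^{p-1}\Big[-p\gamma_t\|\nabla F(x_t)\|^2+K\gamma_t^2\big(2AV_t+B\|\nabla F(x_t)\|^2+C\big)\Big].$$
For all but a bounded number of initial steps, $KB\gamma_t\le p$. The right side is then at most $V_t^p\,(1+K\gamma_t^2(A+1/\Lambda))$. For the initial steps, use $V_{t+1}^p\le KV_t^p$.

By admissibility, the product of all these factors is at most $K$. Dividing $V_t^p$ by their running product gives a nonnegative supermartingale with initial value at most $K\Lambda^p$. Both claims follow, the second by the maximal inequality. ∎

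Write $\gamma:=\gamma_T$. Lemma 1 gives $r_T\le K\ln(T+1)$, which proves Theorem 1 if $T$ is bounded or $\gamma<T^{-2/3}$. We therefore assume that $T$ exceeds a large constant and that $T^{-2/3}\le\gamma\le\kappa T^{-1/2}$. Set
$$H=T^{\nu/16},\quad k=\lfloor H^{-4}/\gamma\rfloor,\quad h=\gamma k,\quad J=\lfloor TH^{-14}/k\rfloor,\quad N=Jk,\quad T_0=T-N.$$
For large $T$,
$$\tfrac12H^{-4}\le h\le H^{-4},\qquad \tfrac12TH^{-14}\le N\le \tfrac12T,\qquad\gamma^2N\le\kappa^2H^{-14}\le1.\tag{3}$$
Since $(t+1)\gamma_t$ is nondecreasing,
$$\gamma\le\gamma_t\le2\gamma,\qquad|\dot\gamma_t|\le4\gamma/T\qquad\text{on }[T_0,T].\tag{4}$$

Let $\Omega=\{F\le H\}$. On $\Omega$, the vectors $g$, $\nabla F$ and $\xi$ have norm at most $K\sqrt H$, and $\Sigma\preceq2MH\,I$.

Let $\sigma(x)$ be the projection of $\Sigma(x)^{1/2}$ onto the convex set of symmetric matrices with spectrum in $[\sqrt\lambda,\sqrt{2MH}]$. Then $\sigma=\Sigma^{1/2}$ on $\Omega$. Moreover, $\sigma$ is $\sqrt2L$-Lipschitz. To see this, apply Fact 2 to the operators $v\mapsto\langle\xi(x,\cdot),v\rangle$ from $\mathbb R^d$ to $L^2$, and note that $\mathbb E\|\xi(x,\zeta)-\xi(x',\zeta)\|^2\le L^2\|x-x'\|^2$.

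Fix $y\in\Omega$, and let $Y$ solve
$$dY_t=-\gamma_t\big(\nabla F(Y_t)\,dt+\sigma(Y_t)\,dW_t\big),\qquad Y_{T_0}=y.\tag{5}$$

### A.2 The last point of the diffusion

**Lemma 2.** $\mathbb E\|\nabla F(Y_T)\|^2\le KH^2/(N\gamma^{3/2})$.

*Proof.* We may assume that $\nabla F$ and $\sigma$ are smooth, with bounded derivatives of every positive order. Indeed, fine mollification preserves their Lipschitz constants, the spectral bounds, $F\ge0$ and $F(y)\le2H$. Our estimate uses only these properties, and the corresponding solutions of (5) converge in $L^2$.

Define
$$\mathcal L_t=-\gamma_t\nabla F\cdot\nabla+\tfrac12\gamma_t^2\,\sigma^2:\nabla^2,\qquad u(t,x)=\mathbb E[F(Y_T)\mid Y_t=x].$$
Then $(\partial_t+\mathcal L_t)u=0$ and $u(T,\cdot)=F$. The spatial derivatives of $u$ are $C^1$ in $t$ and have polynomial growth, which justifies Itô's formula below. With integrals over $[T_0,T]$ and integrands evaluated at $(t,Y_t)$, put
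$$I_0=\int\mathbb E\|\nabla F\|^2dt,\qquad I_1=\int\mathbb E\|\nabla u\|^2dt,\qquad I_2=\int\mathbb E\|\nabla^2u\|^2dt.$$

*Step 1: $I_0$ and $I_1$.* Since $|\sigma^2:\nabla^2F|\le KH$ and $\gamma^2N\le1$, Itô's formula gives
$$F(Y_T)+\int\gamma_t\|\nabla F(Y_t)\|^2dt\le KH+R,$$
where $\mathbb ER=0$ and $\mathbb ER^2\le K\gamma^2HI_0$. Thus $I_0\le KH/\gamma$. Since $F\ge0$, also $\mathbb EF(Y_T)^2\le KH^2$.

The martingale $u(t,Y_t)$ ends at $F(Y_T)$, so $\lambda\gamma^2I_1\le\operatorname{Var}F(Y_T)$. Hence $I_1\le KH^2/\gamma^2$.

*Step 2: $I_2$.* Write $q=\nabla u$, and let $\partial_q\sigma$ be the derivative of $\sigma$ in direction $q$. Differentiating the equation for $u$ gives
$$(\partial_t+\mathcal L_t)\|q\|^2=2\gamma_t\,q^\top\nabla^2F\,q-2\gamma_t^2\operatorname{tr}\big((\partial_q\sigma)\,\sigma\nabla^2u\big)+\gamma_t^2\|\sigma\nabla^2u\|^2.$$
We have $\|\partial_q\sigma\|\le\sqrt2L\|q\|$. By Young's inequality, the right side is at least $\frac12\lambda\gamma^2\|\nabla^2u\|^2-K\gamma\|q\|^2$. Integrating along $Y$,
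$$\tfrac12\lambda\gamma^2I_2\le\mathbb E\|\nabla F(Y_T)\|^2+K\gamma I_1\le KH^2/\gamma.$$
Hence $I_2\le KH^2/\gamma^3$.

*Step 3: the final time as an average.* Let $m(t)=\mathbb E[\mathcal L_tu(t,Y_t)]$. Since $\partial_tu=-\mathcal L_tu$, we have $(\partial_t+\mathcal L_t)(\mathcal L_tu)=\dot{\mathcal L}_tu$, where
$$\dot{\mathcal L}_t=-\dot\gamma_t\nabla F\cdot\nabla+\gamma_t\dot\gamma_t\,\sigma^2:\nabla^2.$$
So $m'(t)=\mathbb E\,\dot{\mathcal L}_tu$. Integrating the derivative of $(t-T_0)m(t)$,
$$N\,m(T)=\int\mathbb E\big[\mathcal L_tu+(t-T_0)\dot{\mathcal L}_tu\big]dt.$$
By (3) and (4), $N|\dot\gamma_t|\le2\gamma$. The Cauchy–Schwarz inequality now gives
$$N|m(T)|\le K\gamma\sqrt{I_0I_1}+K\gamma^2H\sqrt{NI_2}\le KH^2\big(\gamma^{-1/2}+\sqrt{\gamma N}\big)\le KH^2\gamma^{-1/2}.$$
Finally, $u(T,\cdot)=F$ implies $\gamma\,\mathbb E\|\nabla F(Y_T)\|^2\le|m(T)|+K\gamma^2H$. Divide by $\gamma$ and use $N\gamma^{5/2}\le1$. ∎

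### A.3 From the diffusion to SGD

**Lemma 3.** Run (2) from $x_{T_0}=y\in\Omega$, and let $\mathcal E$ be the event that $x_t\in\Omega$ for all $T_0\le t\le T$. Then
$$\mathbb E\big[\|\nabla F(x_T)\|^2\mathbf 1_{\mathcal E}\big]\le2e^3\,\mathbb E\|\nabla F(Y_T)\|^2+K\gamma.$$

*Proof.* We repeatedly use the exponential martingale inequality in the following form. If a martingale starts at zero, runs for time $m$, and has increments (or Itô integrand) of norm at most $b$, then
$$\text{its norm stays below }Kb\sqrt{mH},\text{ except with probability }2de^{-H}.\tag{6}$$
Martingales built from $x_t$ are stopped when $x_t$ leaves $\Omega$, which changes nothing on $\mathcal E$. The estimates in Steps 1–3 hold on $\mathcal E$, outside exceptional events of total probability at most $KTe^{-H}$.

*Step 1: the coupling.* Let $t_j=T_0+jk$, and call $[t_j,t_{j+1}]$ block $j$. Let $\mathcal F_j$ be generated by the samples and Brownian increments of the earlier blocks.

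Enumerate a countable dense subset of $\Omega$. In block $j$, let $\bar x$ be its first point within distance $\gamma$ of $x_{t_j}$, or its first point if none qualifies. Given $\mathcal F_j$, the vectors $\theta_i=\sigma(\bar x)^{-1}\xi(\bar x,\zeta_i)$ satisfy Fact 1 with $R=K\sqrt H$.

Couple them to Gaussian vectors as in Fact 1. Draw the samples $\zeta_i$ from their conditional law given the $\theta_i$, and extend the Gaussian partial sums to a Brownian path by independent bridges. Except with probability $Kke^{-H}$,
$$\sup_{t_j\le s\le t_{j+1}}\Big\|\sum_{i=t_j}^{\lfloor s\rfloor-1}\theta_i-(W_s-W_{t_j})\Big\|\le KH^{3/2}.\tag{7}$$
Only countably many couplings are used, so the construction is measurable. Given $\mathcal F_j$, the samples of block $j$ have their original product law, and the path is Brownian. Each use of (6) involves only one of these two marginals, in its own filtration.

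Define a steered diffusion by $X_{T_0}=y$ and, in block $j$,
$$dX_s=-\gamma_s\big(\nabla F(X_s)\,ds+\sigma(X_s)\,dW_s\big)+c_j\,ds.$$
Here $z_j:=x_{t_j}-X_{t_j}$. We set $c_j=z_j/k$ if
$$\sum_{i\le j}\|z_i\|^2\le\lambda\gamma^2k/H,\tag{8}$$
and $c_j=0$ otherwise.

*Step 2: one block.* Put
$$G_j=\|\nabla F(x_{t_j})\|,\qquad D=\|z_j\|+hG_j+\gamma H\sqrt k.$$
Both are $\mathcal F_j$-measurable. By (6), the accumulated noise of either process in the block is at most $K\gamma H\sqrt k$. Its accumulated gradient drift is at most $2hG_j$ plus $2Lh$ times its largest distance from $x_{t_j}$. Since $2Lh\le1/2$, throughout the block
$$\|x_t-x_{t_j}\|\le K(hG_j+\gamma H\sqrt k),\qquad\|X_s-x_{t_j}\|\le KD.\tag{9}$$
Both processes therefore stay in a ball of radius $KD$ about $\bar x$.

Consider the martingales
$$\sum_{i=t_j}^{t-1}\big(\gamma_i\xi(x_i,\zeta_i)-\gamma_{t_j}\xi(\bar x,\zeta_i)\big),\qquad\int_{t_j}^s\big(\gamma_r\sigma(X_r)-\gamma_{t_j}\sigma(\bar x)\big)dW_r,$$
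each stopped when its process leaves that ball. Their increments and integrand are bounded by $K\gamma(D+k\sqrt H/T)$. This is at most $K\gamma D$, because $\sqrt k\le\gamma^{-1/2}\le\gamma T$. By (6), both martingales stay below $K\gamma\sqrt{kH}\,D$.

Let $\Delta_s=x_{\lfloor s\rfloor}-X_s$, and let $\Delta^*$ be the supremum of $\|\Delta_s\|$ over the block. The two accumulated gradient drifts differ by at most $2Lh\Delta^*+K\gamma\sqrt H$. The second term covers the fractional step and the variation of $\gamma_s$ within steps. By (7), the two noises frozen at $\bar x$ differ by at most $K\gamma H^2$. Subtracting the equations for the two processes,
$$\big\|\Delta_s-\big(z_j-(s-t_j)c_j\big)\big\|\le2Lh\Delta^*+K\gamma H^2+K\gamma\sqrt{kH}\,D\le\tfrac13\Delta^*+Ke_j,$$
where
$$e_j:=\gamma H^2+\gamma\sqrt{kH}\,hG_j.$$
The last inequality uses $\|z_j\|\le\Delta^*$, $h\to0$ and $\gamma\sqrt{kH}\to0$.

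For either choice of $c_j$, we have $\|z_j-(s-t_j)c_j\|\le\|z_j\|$. Hence $\Delta^*\le\frac32\|z_j\|+Ke_j$. Taking $s=t_{j+1}$ gives
$$\|z_{j+1}\|\le\tfrac12\|z_j\|+Ke_j\qquad\text{whenever (8) holds at }j.\tag{10}$$

*Step 3: condition (8) never fails.* Summing the smoothness inequality over $T_0\le t<T$,
$$\sum_t\gamma_t\|\nabla F(x_t)\|^2\le H+K\gamma^2NH-\sum_t\gamma_t\langle\nabla F(x_t),\xi(x_t,\zeta_t)\rangle\le KH.$$
Here (6) bounds the last sum by $K\gamma H\sqrt{NH}$, and we used (3).

By (9) and smoothness, each $t$ in block $j$ satisfies
$$G_j^2\le K\|\nabla F(x_t)\|^2+K\gamma hH^2\le K\|\nabla F(x_t)\|^2+K\gamma.$$
Multiplying by $\gamma$ and summing over $t$ gives $\sum_jhG_j^2\le KH$. Therefore, by (3),
$$\sum_{j<J}e_j^2\le K\gamma^2k\Big(\frac{\gamma^2NH^4}{h^2}+hH^2\Big)\le\frac{K\gamma^2k}{H^2}.$$

Condition (8) holds at $0$, since $z_0=0$. Suppose it holds at $j$. Then (10) gives $\|z_{i+1}\|^2\le\frac12\|z_i\|^2+Ke_i^2$ for all $i\le j$, so
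$$\sum_{i\le j+1}\|z_i\|^2\le K\gamma^2k/H^2.$$
For large $T$ this implies (8) at $j+1$. By induction, (8) holds at $J$. In particular,
$$\|x_T-X_T\|^2\le\lambda\gamma.\tag{11}$$

*Step 4: removing the steering.* For $t_j\le s<t_{j+1}$, let $\mathcal G_s$ be generated by $\mathcal F_j$ and $(W_r)_{r\le s}$, and let $\mathcal G_T=\mathcal F_J$. The samples of a block are revealed only at its end, so $W$ is a $(\mathcal G_s)$-Brownian motion.

The process $\psi_s=-\gamma_s^{-1}\sigma(X_s)^{-1}c_j$ is progressively measurable. By the rule (8), $\int\|\psi_s\|^2ds\le1/H$ on *every* path. Put
$$Z=\exp\Big(-\int\psi_s\cdot dW_s-\tfrac12\int\|\psi_s\|^2ds\Big).$$
By Girsanov's theorem and uniqueness for (5), the law of $X$ under $Z\,d\mathbb P$ is that of $Y$. Consequently,
$$\mathbb E\big[\|\nabla F(X_T)\|^2\mathbf 1_{\{Z\ge e^{-3}\}}\big]\le e^3\,\mathbb E\|\nabla F(Y_T)\|^2.$$
Also, $\mathbb P(Z<e^{-3})\le\mathbb P(\int\psi\cdot dW>2)\le e^{-2H}$. Add this event to the exceptional ones.

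On $\mathcal E$ and outside the exceptional events, (11) gives $\|\nabla F(x_T)\|^2\le2\|\nabla F(X_T)\|^2+K\gamma$. The exceptional events contribute at most $2LH\cdot KTe^{-H}\le K\gamma$ to the expectation on $\mathcal E$. ∎

### A.4 Proof of Theorem 1

Let $\mathcal E$ now denote the same event for the full run. Lemma 1, with $p$ large in terms of $\nu$, gives $\mathbb P(\mathcal E^c)\le KT^{-3}$. Hence
$$\mathbb E\big[\|\nabla F(x_T)\|^2\mathbf 1_{\mathcal E^c}\big]\le2L\big(\mathbb EF(x_T)^2\;\mathbb P(\mathcal E^c)\big)^{1/2}\le K/T.$$
Condition on $x_{T_0}$ and apply Lemmas 2 and 3, which are uniform over $y\in\Omega$. By (3),
$$r_T\le\frac{KH^2}{N\gamma^{3/2}}+K\gamma+\frac KT\le\frac{KH^{16}}{T\gamma^{3/2}}.$$
The last two terms were absorbed using $\gamma\le\kappa T^{-1/2}$. Since $H^{16}=T^\nu$, the theorem follows. ∎

### A.5 Proof of Theorem 2

In this subsection, constants depend only on $a$ and $\alpha$, and limits are as $T\to\infty$. We let SGD descend a long gentle slope, and place a cliff at a random point near its end.

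*Step 1: parameters.* Put $\ell=\ln T$, $w=T^\beta$, $\gamma=\gamma_T$, $s_t=\sum_{i<t}\gamma_i$ and $S=s_T\asymp T^{1-\alpha}$. For both schedules,
$$\gamma S\le K,\qquad\sum_{t<T}\gamma_t^2\le K\ell,\qquad\sum_{t<T}\gamma_t^2s_t\le K\ell w^2,\qquad w/S\le KT^{-c}.$$
Also, $\gamma_t\le2\gamma$ for $t\ge T/2$. Set
$$v=(2\ell S)^{-1/2},\qquad\mu=\ell^{-2},\qquad\rho=v/\mu.$$
Then $\rho\to0$ and
$$\frac{\gamma}{\mu\rho^2}=\frac{\gamma}{v\rho}=\frac{2\gamma S}{\ell}\to0.\tag{12}$$

Let $\tau<T$ be the largest integer with $\rho\prod_{i=\tau}^{T-1}(1+\mu\gamma_i)\ge1/8$. It exists because $\mu S$ grows polynomially. Write $\Pi_t=\prod_{i=\tau}^{t-1}(1+\mu\gamma_i)$. By maximality, $1/8\le\rho\Pi_T\le1/4$. Taking logarithms gives $S-s_\tau\le K\ell^3$, so $s_\tau\sim S$ and $\tau>T/2$.

*Step 2: the functions.* Let
$$b(x)=\frac1{\ell\max\{x,1\}},\qquad\bar p=\sqrt{2s_\tau/\ell},\qquad I=[\bar p-5\ell^3wv,\ \bar p+5\ell^3wv].$$
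The length of $I$ is $o(\bar p)$, so $b=(1+o(1))v$ within distance $1$ of $I$. For $p\in I$, define
$$b_p(x)=\begin{cases}b(x)+\mu(x-p)_+,&x\le p+1,\\ (b(p+1)+\mu)\,(p+2-x)_+,&x>p+1,\end{cases}\qquad F_p(x)=\int_x^\infty b_p(z)\,dz.$$
Take $f_1(x)=F_p(x)+x$, $f_2(x)=F_p(x)-x$ and $x_0=\ell$.

The function $b_p$ is $1$-Lipschitz with values in $[0,1]$. Moreover, $\min F_p=0$ and $F_p(x_0)\le\ln(p+1)/\ell+2\le3$. So Assumptions 1–5 hold with the stated constants. SGD reads
$$x_{t+1}=x_t+\gamma_t(b_p(x_t)+\xi_t),$$
with independent uniform signs $\xi_t$. Let $\tilde x_t$ follow the same recursion with $b$ in place of $b_p$. It does not depend on $p$.

*Step 3: three events of probability $1-o(1)$.* Since $b\ge0$, Doob's inequality shows that $\tilde x_t\ge\ell/2\ge1$ for all $t\le T$, with probability $1-O(1/\ell)$. Next,
$$\tilde x_{t+1}^2=\tilde x_t^2+2\gamma_t\tilde x_tb(\tilde x_t)+2\gamma_t\tilde x_t\xi_t+\gamma_t^2(b(\tilde x_t)+\xi_t)^2.$$
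We have $xb(x)\le1/\ell$, with equality for $x\ge1$. Thus $\mathbb E\tilde x_t^2\le K(\ell^2+s_t)$, and the martingale $\sum2\gamma_t\tilde x_t\xi_t$ has variance at most $K\ell^3w^2$. By Doob's inequality again, with probability $1-o(1)$,
$$\tilde x_t\ge1\quad\text{and}\quad|\tilde x_t^2-2s_t/\ell|\le3\ell^2w\qquad\text{for all }t\le T.\tag{13}$$
On this event, $|\tilde x_\tau-\bar p|\le4\ell^3wv$, and $b(\tilde x_t)\ge v/2$ for all $t\le T$. Also, $\tilde x_t\le\tilde x_\tau$ for $t<T/2$, because $s_t\le(1-c)S$ there.

For $T/2\le t\le\tau$, the event (13) gives
$$\tilde x_t-\tilde x_\tau\le-\sum_{i=t}^{\tau-1}\gamma_i(v/2+\xi_i)=:Q_t.$$
Since $\gamma_i\le2\gamma$, the sequence $\exp(vQ_t/(2\gamma))$ is a supermartingale as $t$ decreases from $\tau$. Hence $\mathbb P(\max_tQ_t>\rho/16)\le e^{-v\rho/(32\gamma)}$, which tends to zero by (12). So, with probability $1-o(1)$,
$$\max_{t\le\tau}\tilde x_t\le\tilde x_\tau+\rho/16.\tag{14}$$

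Finally, let $U_t=\sum_{i=\tau}^{t-1}\gamma_i\xi_i/\Pi_{i+1}$. The telescoping identity
$$\sum_{i=\tau}^{t-1}\frac{\mu\gamma_i}{\Pi_{i+1}}=1-\frac1{\Pi_t}\tag{15}$$
gives $\mathbb EU_T^2\le2\gamma/\mu=o(\rho^2)$. So, with probability $1-o(1)$,
$$\max_{\tau\le t\le T}|U_t|\le\rho/8.\tag{16}$$

*Step 4: timing the cliff.* Suppose (13), (14) and (16) hold, and let
$$p\in[\tilde x_\tau+\rho/16,\ \tilde x_\tau+\rho/8]\subset I.$$
By (14), $x_t=\tilde x_t$ up to time $\tau$. Thus $y_t:=x_t-p$ satisfies $y_\tau\in[-\rho/8,0]$.

As long as $y_t\in[-\rho,1]$, we have $b_p(x_t)=\mu y_t+\mu\rho\,q_t$ with $q_t\in[1/2,3]$. Unrolling the recursion,
$$\frac{y_t}{\Pi_t}=y_\tau+U_t+\rho\sum_{i=\tau}^{t-1}q_i\frac{\mu\gamma_i}{\Pi_{i+1}}.$$
By (15) and (16),
$$\rho\Pi_t/4-\rho/2\le y_t\le4\rho\Pi_t.$$
Both bounds lie in $[-\rho,1]$, so by induction they hold up to time $T$. Hence $1/64\le y_T\le1$, and $|F_p'(x_T)|\ge\mu/64$.

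Now draw $p$ uniformly from $I$, independently of the signs. The three events do not depend on $p$, and on them the favorable values of $p$ fill an interval of length $\rho/16$. By Fubini's theorem,
$$\frac1{|I|}\int_I\mathbb E|F_p'(x_T)|^2\,dp\ge(1-o(1))\,\frac{\rho/16}{10\ell^3wv}\Big(\frac\mu{64}\Big)^2\ge\frac{c}{\ell^5w}.$$
Some deterministic $p\in I$ attains at least this average. ∎
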